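\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\ed}{\mathsf{d}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Learning from few trajectories:\\ sharp rates without diagonalizability}
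\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case error of linear regression from $m$ independent length-$T$ trajectories of an $n$-dimensional Gaussian linear system with spectral radius at most one. For $m\lesssim n\lesssim mT$ and Jordan blocks of size at most $r$, the error is $\Theta(n^{2r}/(m^{2r}T))$, and ordinary least squares attains it. Tu, Frostig and Soltanolkotabi conjectured this rate and proved it for $r=1$ up to logarithmic factors.

They also conjectured that the error is linear in a condition number $\gamma$ of the system. We prove the linear lower bound for $\gamma$ up to exponential in $n/m$, and the linear upper bound when the label noise is independent of the covariates. For general martingale noise we prove an upper bound with $\gamma\log(e\gamma)$, and we show that the conjectured linear bound for least squares is false.
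\end{abstract}

\tableofcontents

\section{Introduction}

Sequential data often arrive as several independent runs of one process. Examples within a run are correlated, so the accuracy of learning may depend on how the data are divided among runs. Tu, Frostig and Soltanolkotabi~\cite{TFS} studied this question for linear regression in dimension $n$, from $m$ trajectories of length $T$. With many trajectories ($m\gtrsim n$) they obtained the rate $n/(mT)$ of independent data, which cannot be improved.

This paper concerns the remaining regime of few trajectories. As in~\cite{TFS}, the covariates follow a linear dynamical system (LDS), and the labels are linear in the covariates:
\begin{equation}\label{eq:model}
x_t=Ax_{t-1}+Bw_t,\qquad y_t=W_\star x_t+\xi_t,\qquad x_0=0 .
\end{equation}
The $w_t$ are independent standard Gaussian vectors, $\{\xi_t\}$ is a sub-Gaussian martingale difference sequence, and $A$ has spectral radius at most one. Two further parameters matter. One is the size $r$ of the largest Jordan block of $A$. The other is the condition number $\gamma$ of the covariance of $Bw_t$ in a Jordan basis.

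Suppose for now that test trajectories also have length $T$. For $r=1$, Theorems 5.6 and 6.3 of~\cite{TFS} place the worst-case risk, up to constants, between
\[
\frac{n^2}{m^2T}\qquad\text{and}\qquad \gamma\log^2\Big(\frac{\gamma n}{m}\Big)\frac{n^2}{m^2T}.
\]
The upper bound needs $mT\gtrsim n\log(\gamma n/m)$. Their Conjecture A.1 predicts that, for every $r$ and as soon as $mT\gtrsim n$, both the minimax risk and the worst-case risk of ordinary least squares (OLS) have order $\gamma n^{2r}/(m^{2r}T)$. Our first result confirms the predicted rate.

\begin{thm}[informal; rate with few trajectories]\label{thm:inf1}
Fix $r$ and $\gamma$. If $m\lesssim n\lesssim mT$, then the minimax prediction risk is $\Theta(n^{2r}/(m^{2r}T))$, and OLS attains it.
\end{thm}

For $r=1$ this removes the logarithms from both the rate and the sample size requirement. For $r\ge2$ both the upper and the lower bound are new. The dependence on $\gamma$ turns out to involve the noise model.

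\begin{thm}[informal; dependence on the condition number]\label{thm:inf2}
Fix $r$, and let $m\lesssim n\lesssim mT$ and $\log\gamma\lesssim n/m$. If the label noise is independent of the covariates, then the minimax risk is $\Theta(\gamma n^{2r}/(m^{2r}T))$, and OLS attains it. Under general martingale noise, the risk of OLS exceeds this rate by a factor at most $O(\log(e\gamma))$. That factor cannot be replaced by a constant, already for $r=1$.
\end{thm}

The conjectured upper bound is therefore false as stated, and becomes true after multiplication by $\log(e\gamma)$. The formal bounds in Sections~\ref{sec:upper} and~\ref{sec:lower} allow any number of trajectories and any test horizon.

\section{Related work}

The model, the conjecture, and the reduction of lower bounds to an expected inverse Gram matrix come from~\cite{TFS}. That reduction builds on Mourtada's analysis of independent designs~\cite{Mou}. For non-diagonalizable systems, \cite[Appendix A]{TFS} points to a covariance estimate of Sarkar and Rakhlin~\cite{SR}, which leads to the exponent $r^2+1$ in place of $2r$, with logarithmic factors.

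\paragraph{System identification.}
Simchowitz et al.~\cite{SMTJR} analyze marginally stable systems by cutting a trajectory into windows, and Ziemann~\cite{Zie} gives a short Gaussian version of the argument. We use windows too, with lengths that vary across the spectrum of $A$. These analyses, like that of~\cite{TFS}, pay for the logarithm of a ratio of covariances twice: in a uniform convergence step, and in the self-normalized inequality of~\cite{APS}. Logarithm-free bounds are known for strictly stable systems~\cite{JP}. Zhou and Tu~\cite{ZT} recently obtained instance-optimal parameter errors when the system is strictly stable or $m\gtrsim n$. Neither condition is assumed here.

\paragraph{Correlated Gaussian matrices.}
Nie~\cite{Nie} derives polynomial bounds on the least singular value of a square, jointly Gaussian matrix from a small-ball condition and a norm bound. Lemma~\ref{lem:gauss} has a similar aim for tall matrices. It loses only constant factors and needs no norm bound.

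\paragraph{Feedback from the noise.}
Lai and Wei~\cite{LW} showed that OLS can pay a logarithmic price when the noise influences later covariates. For arbitrary adapted designs in dimension two or more, no nontrivial scale-invariant self-normalized bound exists~\cite{CQRZ}. Mikusheva and S{\o}lvsten~\cite{MS} showed that feedback biases OLS when there are many autocorrelated regressors. Our counterexample combines this mechanism with the classical unboundedness of the Riesz projection on $L^\infty$.

\section{Problem formulation}

\paragraph{Notation.}
We write $\norm{\cdot}$ for Euclidean and operator norms, and $M^+$ for the pseudoinverse. The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripts indicate dependence on a parameter. Integrals and lengths on the unit circle use the uniform probability measure.

\paragraph{Regression model.}
In~\eqref{eq:model}, $W_\star\in\R^{p\times n}$ is unknown. The noise satisfies
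\[
\E[\exp\ip{u}{\xi_t}\mid x_1,\dots,x_t,\xi_1,\dots,\xi_{t-1}]\le\exp(\sigma_\xi^2\norm{u}^2/2)\quad\text{for all }u\in\R^p .
\]
It may be correlated with future covariates, as happens in system identification. We call it \emph{exogenous} if it is independent of $\{x_t\}$.

We observe $m$ independent copies of $\{(x_t,y_t)\}_{t\le T}$. Put $N:=mT$, let $X\in\R^{N\times n}$ list the covariates one trajectory after another, and let $\hat W$ be the OLS estimator. With $\Sigma_t:=\E x_tx_t^\T$ and $\Gamma_t:=t^{-1}\sum_{s\le t}\Sigma_s$, the risk of a predictor $\hat f$ on a fresh trajectory of length $T'$ is
\[
L(\hat f;T'):=\frac1{T'}\sum_{t\le T'}\E\norm{\hat f(x_t)-W_\star x_t}^2 .
\]
In particular $L(\hat W;T')=\tr\big((\hat W-W_\star)\Gamma_{T'}(\hat W-W_\star)^\T\big)$.

\begin{defn}[Problem class]
For an integer $r\ge1$ and $\gamma\ge1$, the class $\cP(r,\gamma)$ consists of the $n$-dimensional systems $(A,B)$ that have spectral radius at most one and a Jordan decomposition $A=SJS^{-1}$, with blocks of size at most $r$, such that $I\preceq S^{-1}BB^\T S^{-*}\preceq\gamma I$.
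\end{defn}

Since $S$ can be rescaled, the last condition says that the condition number in~\cite[Conjecture A.1]{TFS} is at most $\gamma$.

\paragraph{Minimax risk.}
Let $\mathsf R$ be the infimum over estimators of the supremum of $\E L(\hat f;T')$ over $\cP(r,\gamma)$, over $W_\star$, and over the noise. Let $\mathsf R^{\rm ex}\le\mathsf R$ be the same quantity for exogenous noise. Our rates are expressed through
\[
\Lambda:=\max\Big\{1,\ \frac{T'}{T},\ \frac{nT'}{mT}\Big\}.
\]
If $T'=T$ and $m\le n$, then $\Lambda=n/m$.

\section{Effective dimension}

We replace the small-ball condition of~\cite{TFS} by a soft count of the directions in which the random vector $Xv$ has variance at least one.

\begin{defn}[Effective dimension]
For a random matrix $X\in\R^{N\times n}$ and $v\in\R^n$, put
\[
C_v:=\E[(Xv)(Xv)^\T],\qquad \ed(v):=\tr\big(C_v(I+C_v)^{-1}\big).
\]
\end{defn}

\begin{lemma}[Uniform lower bound for Gaussian designs]\label{lem:gauss}
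Let $X\in\R^{N\times n}$ have centered, jointly Gaussian entries with any covariance. For $q\ge16n$ and $\e\in(0,1]$,
\[
\Pr\big\{\exists v:\ \ed(v)\ge q\ \text{ and }\ \norm{Xv}^2<\e q\big\}\le e^{4q}\e^{q/16}.
\]
\end{lemma}

The bound does not depend on the size of the large eigenvalues of $C_v$. This matters for an LDS, where those eigenvalues grow polynomially with $T$.

\section{Risk upper bounds}\label{sec:upper}

\begin{thm}[Risk upper bound]\label{thm:upper}
There are universal constants $c_0,c_1$ such that, if $(A,B)\in\cP(r,\gamma)$ and $mT\ge c_0n$, then for every $T'\ge1$,
\[
\E L(\hat W;T')\le c_1^r\,\sigma_\xi^2\cdot\gamma\log(e\gamma)\cdot\frac{pn}{mT}\cdot\Lambda^{2r-1}.
\]
For exogenous noise, the factor $\log(e\gamma)$ can be omitted.
\end{thm}

The sample size requirement involves neither $r$ nor $\gamma$. For $r=1$, $m\le n$ and $T'\ge mT/n$, the theorem replaces the factor $\log^2(\gamma n/m)$ of~\cite[Theorem 5.6]{TFS} by $\log(e\gamma)$. For much shorter test horizons, or for $m\gtrsim n$, the bounds of~\cite{TFS} can have a better dependence on $\gamma$.

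The proof also bounds the self-normalized martingale uniformly in the horizon.

\begin{thm}[In-sample error]\label{thm:insample}
If $(A,B)\in\cP(r,\gamma)$, then for all $m$ and $T$,
\[
\E\norm{X(\hat W-W_\star)^\T}_F^2\le C\sigma_\xi^2\,pn\,(r+\log\gamma).
\]
\end{thm}

\section{Risk lower bounds}\label{sec:lower}

\begin{thm}[Minimax lower bound]\label{thm:lower}
For each $r$ there are $c_r,c_r'>0$ such that, if $mT\ge n$, $\log(e\gamma)\le c_rn$ and $\log\gamma\le c_r\Lambda$, then
\[
\mathsf R\ge\mathsf R^{\rm ex}\ge c_r'\,\sigma_\xi^2\cdot\gamma\cdot\frac{pn}{mT}\cdot\Lambda^{2r-1}.
\]
\end{thm}

Because $\cP(r,1)\subseteq\cP(r,\gamma)$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give Theorem~\ref{thm:inf1}. They also give Theorem~\ref{thm:inf2}, apart from its last sentence, which is the next result.

\begin{thm}[Linear dependence on $\gamma$ fails for OLS]\label{thm:counter}
Let $m=p=\sigma_\xi=1$. For every $C_\star$ there are arbitrarily large $n$, a horizon $T\ge C_\star n$, a value $\gamma\le n^2$, a system in $\cP(1,\gamma)$ and an admissible noise process such that
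\[
\E L(\hat W;T)\ge C_\star\,\gamma\,n^2/T .
\]
\end{thm}

\section{Key proof ideas}

\subsection{Upper bounds}
To prove Lemma~\ref{lem:gauss}, we draw a direction $u\sim N(0,(X^\T X)^{-1})$, which favors the directions where $X$ is small. Given $u$, the matrix $X$ is Gaussian up to a determinant weight, and hypercontractivity removes that weight at a cost of $3^n$. No net is needed.

The lemma confines the rescaled OLS error to the set $\cK=\{v:\ed(v)\le 128n\}$. For $v\in\cK$, the spectrum of $\ip{v}{x_t}$ is large only on a set of frequencies of measure $O(n/N)$. A Calder\'on--Zygmund decomposition of this set groups the eigenvalues of $A$ into clusters, and only $e^{O(n)}$ groupings occur. For each grouping we split the covariates into a predictable part of moderate size and a part that lies close to a fixed subspace of dimension $O(n)$. The second part carries the growth in $T$, but the noise has little energy in a fixed subspace of that dimension.

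\subsection{Lower bounds}
If $A$ is close to the identity, then each coordinate of a trajectory is close to a polynomial of low degree. With $n\gg m$ coordinates, many linear combinations cancel these polynomials on all training trajectories. Such combinations are hard to learn, and they are large on a fresh trajectory. To gain the factor $\gamma$, we let a slow rotation carry strongly excited coordinates onto weakly excited ones.

In Theorem~\ref{thm:counter}, many regressors absorb a band of low frequencies. A few additional regressors, correlated with past noise, then use this freedom to overfit. Their fit leaves a large residual near the band, which inflates the coefficients of the regressors with a unit root.

\section{Concluding remarks}

For fixed $r$ and $\gamma$, the minimax risk is now known up to constants in $m,n,T$ and $T'$, whenever $mT\gtrsim n$. Three questions remain. Under martingale noise, we do not know the exact growth of the OLS risk between $\gamma$ and $\gamma\log\gamma$, or whether another estimator achieves $\gamma$. The dependence of our constants on $r$ is not matched between the two bounds. Finally, Lemma~\ref{lem:gauss} uses Gaussianity, and it would be useful to have it for other process noise.

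\appendix

\section{Analysis for upper bounds}

\subsection{Preliminaries}

We use three known facts.
\begin{itemize}
\item[(F1)] \emph{Rotfel'd's inequality}~\cite[Chapter IV]{Bha}. If $\phi:[0,\infty)\to[0,\infty)$ is concave and $\phi(0)=0$, then $M\mapsto\tr\phi(M)$ is monotone and subadditive on positive semidefinite matrices. We apply this to $x/(1+x)$ and to $\psi(M):=\sum_j\min\{1,\lambda_j(M)^{1/2}\}$.
\item[(F2)] \emph{Hypercontractivity}~\cite[Chapter 5]{Jan}. A polynomial $f$ of degree at most $n$ in jointly Gaussian variables satisfies $\norm{f}_{L^4}^2\le3^n\norm{f}_{L^2}^2$.
\item[(F3)] \emph{Self-normalization}~\cite[Theorem 1]{APS}. Let $\xi\in\R^N$ be a $1$-sub-Gaussian martingale difference sequence, and let $\Phi$ have predictable rows. With probability at least $1-e^{-t}$, for all $\vartheta$,
\[
\ip{\Phi\vartheta}{\xi}^2\le\big(\norm{\Phi\vartheta}^2+\norm{\vartheta}^2\big)\big(\log\det(I+\Phi\Phi^\T)+2t\big).
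\]
\end{itemize}

Let $Z$ be the delay on $\C^T$, so that $(Zu)_t=u_{t-1}$ with $u_0=0$. Let $\sL:=(I-Z)^{-1}$ be the summation matrix. Let $\Pi_K$ project onto the orthogonal complement of the polynomials in $t$ of degree less than $K$, with $\Pi_0=I$. We need a discrete inequality of Jackson type.

\begin{lemma}\label{lem:jackson}
Let $K\ge0$ be an integer and $\eta:=\max\{K,1\}/(4T)$.
\begin{itemize}
\item[(a)] For every $l\ge1$, $\norm{\Pi_K\sL^l}\le2\eta^{-l}$.
\item[(b)] If $\norm{A-I}\le\eta/2$ and $\norm{B}\le1$, then each coordinate of a trajectory, viewed as $x\in\R^T$, satisfies $\E\norm{\Pi_Kx}^2\le128T/\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $K=0$ use $\norm{\sL^l}_F\le T^l$. For $K\ge T$ we have $\Pi_K=0$. So let $1\le K<T$. For $l\ge K$, summing the impulse response and using $(1-s)^{-1}\le4^s$ on $[0,1/2]$ gives
\[
\norm{\sL^l}\le\binom{T+l-1}{l}\le(1-2\eta)^{-T}(2\eta)^{-l}\le2^{K-l}\eta^{-l}\le\eta^{-l}.
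\]
Let $l<K$. Extend $u\in\C^T$ by zero to $\mathbb Z$, and write $u=u'+u''$, where $u'$ contains the frequencies with $|1-e^{i\omega}|\le\eta$. Let $\nabla$ be the backward difference. Let $h$ solve $\nabla^lh=u$ and vanish for $t\le0$, so that $h=\sL^lu$ on $[1,T]$. Let $h''\in\ell^2(\mathbb Z)$ solve $\nabla^lh''=u''$, so that $\norm{h''}\le\eta^{-l}\norm u$. Then $h':=h-h''$ has $\norm{\nabla^Kh'}=\norm{\nabla^{K-l}u'}\le\eta^{K-l}\norm u$. On $[1,T]$, the sequence $h'$ differs from $\sL^K(\nabla^Kh')$ by a polynomial of degree less than $K$. Hence $\norm{\Pi_Kh'}\le\eta^{-l}\norm u$.

(b) For $K\ge1$, the $(j+1)$st singular value of $\Pi_K\sL^l$ is at most $\norm{\Pi_{K+j}\sL^l}$. Summing squares gives $\norm{\Pi_K\sL^l}_F^2\le8K\eta^{-2l}=32T\eta^{1-2l}$. The last bound also holds for $K=0$. The stacked trajectory equals $\sum_{l\ge0}\big(\sL^{l+1}Z^l\otimes(A-I)^lB\big)w$. Therefore
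\[
(\E\norm{\Pi_Kx}^2)^{1/2}\le\sum_{l\ge0}(\eta/2)^l\norm{\Pi_K\sL^{l+1}}_F\le2(32T/\eta)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}

Assume first that $D:=\det(X^\T X)^{1/2}$ is positive almost surely. Given $X$, draw $u\sim N(0,(X^\T X)^{-1})$. Its density is $(2\pi)^{-n/2}De^{-\norm{Xu}^2/2}$. We estimate the probability of
\[
\mathcal E:=\{\ed(u)\ge q/2,\ \norm{Xu}^2\le4\e q\}
\]
in two ways.

\paragraph{Conditioning on $u$.}
Let $\Pr_u$ be the law of $X$ tilted by $e^{-\norm{Xu}^2/2}$. It is Gaussian, and under it $Xu\sim N(0,C_u(I+C_u)^{-1})$. The conditional law of $X$ given $u$ has density $D/\E_uD$ with respect to $\Pr_u$.

By Cauchy--Binet, $D^2$ is a sum of squares of polynomials of degree $n$. So (F2) and the triangle inequality give $\norm D_{L^4}^2\le3^n\norm D_{L^2}^2$ under $\Pr_u$. H\"older's inequality $\norm D_{L^2}^3\le\norm D_{L^1}\norm D_{L^4}^2$ then gives $\norm D_{L^2}\le3^n\norm D_{L^1}$. By Cauchy--Schwarz, $\Pr(\mathcal E\mid u)\le3^n\Pr_u(\mathcal E)^{1/2}$.

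The eigenvalues $\mu_j\in[0,1]$ of $C_u(I+C_u)^{-1}$ sum to $\ed(u)$, and $1+\mu_j/\e\ge\e^{-\mu_j}$. A Chernoff bound gives
\[
\Pr_u\{\norm{Xu}^2\le4\e q\}\le e^{2q}\prod_j(1+\mu_j/\e)^{-1/2}\le e^{2q}\e^{\ed(u)/2}.
\]
Thus $\Pr(\mathcal E)\le3^ne^q\e^{q/8}$.

\paragraph{Conditioning on $X$.}
Suppose some $v$ has $\ed(v)\ge q$ and $\norm{Xv}^2<\e q$. Since $C_v\preceq C_{v+z}+C_{v-z}$, (F1) shows that one of $v\pm z$ has effective dimension at least $q/2$. If $\norm{Xz}^2\le\e q$, that point satisfies both conditions in $\mathcal E$. The ellipsoid of such $z$ has volume at least $(8\sqrt\e)^n/D$, because a ball of radius $4\sqrt{\e n}$ contains a cube of side $8\sqrt\e$. Hence
\[
\Pr(\mathcal E\mid X)\ge\tfrac12(2\pi)^{-n/2}e^{-2q}(8\sqrt\e)^n\ge e^{-2q}\e^{n/2}.
\]
So such a $v$ exists with probability at most $3^ne^{3q}\e^{q/8-n/2}\le e^{4q}\e^{q/16}$.

In general, append to $X$ the rows of $sG$, where $G$ is an independent $n\times n$ standard Gaussian matrix. This does not decrease $\ed$. Let $s\to0$ and apply Fatou's lemma. \qed

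\subsection{Directions of small effective dimension}

For the rest of this appendix, fix $(A,B)\in\cP(r,\gamma)$, put $q:=128n$, assume $N\ge24q$, and let
\[
\cK:=\{v\in\R^n:\ed(v)\le q\}.
\]
Index Jordan coordinates by $(b,i)$. Here $b$ is a block with eigenvalue $\lambda_b$, and coordinate $i$ is driven by coordinate $i-1$ of the same block. Put $\epsilon_t:=S^{-1}Bw_t$ and $\nu:=S^\T v$. Along one trajectory,
\begin{equation}\label{eq:rep}
(\ip{v}{x_t})_{t\le T}=\sum_b\sum_{j\le i}\nu_{b,i}\,G_{b,i-j+1}\,\epsilon_{b,j},\qquad G_{b,i}:=Z^{i-1}(I-\lambda_bZ)^{-i},
\end{equation}
where $\epsilon_{b,j}\in\C^T$. The stacked noise satisfies $I\preceq\E\epsilon\epsilon^*\preceq\gamma I$. Finally, put $\delta_b:=\min\{1,\max\{1-|\lambda_b|,r/T\}\}$.

A \emph{profile} consists of disjoint sets $\cI$ of blocks, called clusters, together with numbers $|\mu_\cI|=1$, $\delta_\cI\in[1/T,1]$ and $a_{b,i}\ge0$. Blocks outside the clusters are called free. We require
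\begin{gather}
|\lambda_b-\mu_\cI|\le5\delta_\cI\ \text{ for }b\in\cI,\qquad\sum_\cI\delta_\cI\le\frac{24q}N,\label{eq:P1}\\
\sum_{b\in\cI}\sum_ia_{b,i}^2\delta_\cI^{-2i}\le C^r\ \text{ for each }\cI,\qquad\sum_{b\text{ free}}\sum_ia_{b,i}^2\delta_b^{1-2i}\le\frac{C^rq}N.\label{eq:P2}
\end{gather}

\begin{lemma}\label{lem:profile}
There is a deterministic family of at most $e^{Cq}$ profiles such that every $v\in\cK$ satisfies $|\nu_{b,i}|\le a_{b,i}$ for all $(b,i)$, for some profile in the family.
\end{lemma}

\begin{proof}
Fix $v\in\cK$. We first find a profile with $a_{b,i}=|\nu_{b,i}|$.

Since $\norm{I-Z\otimes J}\le3$, we have $C_v\succeq\norm\nu^2I/9$. Together with $\ed(v)\le q\le N/2$, this gives $\norm\nu^2\le18q/N$. If $T<2r$, then every $\delta_b\ge1/2$, and we may declare all blocks free. So assume $T\ge2r$ in Steps 1--3.

\paragraph{Step 1: comparison with a spectral density.}
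Put $M:=\lfloor T/2\rfloor$, $\rho:=e^{-r/T}$, and
\[
F_b(z):=\sum_i\frac{\nu_{b,i}z^{i-1}}{(1-\lambda_bz)^i},\qquad f(\zeta):=\sum_b|F_b(\rho\zeta)|^2\quad(|\zeta|=1).
\]
By~\eqref{eq:rep}, $C_v\succeq I_m\otimes\sum_bF_b(Z)F_b(Z)^*$. Reversing time and conjugating shows that the last sum has the same eigenvalues as $\sum_bF_b(Z)^*F_b(Z)$.

Let $u$ be a polynomial of degree less than $M$, identified with its coefficient vector. Let $y_0,y_1,\dots$ be the Taylor coefficients of $F_bu$, so that $\norm{F_b(Z)u}^2=\sum_{j<T}|y_j|^2$. Put $h:=\lfloor M/r\rfloor\ge T/(4r)$. Then $(1-\lambda_b^hz^h)^rF_bu$ is a polynomial of degree less than $M+rh$. Hence, for $M\le j<M+h$,
\[
\sum_{l\ge0}y_{j+lh}z^l=\frac{Q_j(z)}{(1-\lambda_b^hz)^r},\qquad\deg Q_j<r,\qquad\norm{Q_j}^2\le4^r\sum_{l<r}|y_{j+lh}|^2 .
\]
The indices in the last sum are less than $T$. Apply Parseval's identity on $|z|=\rho^h\le e^{-1/4}$, and sum over $j$ and $b$. This gives
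\[
\int f(\zeta)|u(\rho\zeta)|^2\le C^r\sum_b\norm{F_b(Z)u}^2 .
\]
Also $\int|u(\rho\zeta)|^2\ge e^{-r}\norm u^2$. By the min-max principle, the top $M$ eigenvalues of $\sum_bF_b(Z)^*F_b(Z)$ dominate those of the $M\times M$ Toeplitz matrix with symbol $f/\tau$, where $\tau=C^r$.

The latter eigenvalues are $\int(f/\tau)|u_j|^2$ for orthonormal polynomials $u_1,\dots,u_M$, which satisfy $\sum_j|u_j(\zeta)|^2=M$. Jensen's inequality yields $\ed(v)\ge mM\int f/(\tau+f)$. Since $mM\ge N/3$, the set $E:=\{f>\tau\}$ satisfies
\begin{equation}\label{eq:E}
|E|\le6q/N\le1/4,\qquad\int_{E^c}f\le6\tau q/N .
\end{equation}

\paragraph{Step 2: an inequality of Remez type.}
Choose $|\zeta_b|=1$ with $\lambda_b\zeta_b=|\lambda_b|$. Let $\cA\ni\zeta_b$ be an arc of length $\delta\ge\delta_b$ with $|\cA\cap E|\le\delta/2$. We claim that
\begin{equation}\label{eq:remez}
\sum_i|\nu_{b,i}|^2\delta^{1-2i}\le C^r\int_{\cA\setminus E}|F_b(\rho\zeta)|^2 .
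\end{equation}
Put $s(\zeta):=((\rho\zeta)^{-1}-\lambda_b)/\delta$ and $Q(s):=\sum_i\nu_{b,i}\delta^{-i}s^{r-i}$. On $\cA$ we have $|s|\le C$ and $Q(s)=s^r\rho\zeta F_b(\rho\zeta)$, so $|Q(s)|\le C^r|F_b(\rho\zeta)|$.

By Markov's inequality, $|Q(s)|^2$ is at most twice its average over $\cA\setminus E$ on a subset of $\cA$ of measure at least $\delta/4$. One half of $\cA$ contains measure at least $\delta/8$ of this subset. In it we can choose $r$ points whose images satisfy $|s_j-s_l|\ge c|j-l|/r$. Then $\prod_{l\ne j}|s_j-s_l|\ge(c/r)^{r-1}(j-1)!(r-j)!\ge C^{-r}$. Lagrange interpolation bounds every coefficient of $Q$ by $C^r\max_j|Q(s_j)|$, which proves~\eqref{eq:remez}.

\paragraph{Step 3: clusters.}
Take the maximal dyadic arcs in which $E$ has density greater than $1/4$. They are disjoint and have total length at most $4|E|$. By maximality and~\eqref{eq:E}, $E$ has density at most $1/2$ in each.

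Such an arc $\cA$ defines the cluster $\cI:=\{b:\zeta_b\in\cA,\ \delta_b\le|\cA|\}$, which we discard if it is empty. Let $\delta_\cI:=|\cA|$, and let $\mu_\cI$ be the conjugate of the midpoint of $\cA$. Then~\eqref{eq:P1} holds. Summing~\eqref{eq:remez} over $b\in\cI$, with $f\le\tau$ off $E$, gives the first part of~\eqref{eq:P2}.

If $b$ is free, then $E$ has density at most $1/4$ in the dyadic arc around $\zeta_b$ of length in $[\delta_b,2\delta_b)$. Applying~\eqref{eq:remez} on these arcs and using~\eqref{eq:E} gives the second part of~\eqref{eq:P2}.

\paragraph{Step 4: counting.}
Label the first block of each cluster by $\lfloor T\delta_\cI\rfloor\ge1$, and all other blocks by $0$. The labels determine the dyadic arcs, and hence the clusters. They sum to at most $24q$, so there are at most $2^{n+24q}$ labelings.

After normalization, each constraint in~\eqref{eq:P2} says that some number $n'$ of nonnegative terms sum to at most $1$. Round each term up to a multiple of $1/n'$. The sum stays at most $2$, and there are at most $\binom{3n'}{n'}\le8^{n'}$ outcomes. So $8^n$ choices of $a$ suffice for each labeling.
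\end{proof}

\begin{lemma}\label{lem:size}
Every $v\in\cK$ satisfies $v^\T\Gamma_{T'}v\le C^r\gamma\,(n/N)\,\Lambda^{2r-1}$.
\end{lemma}

\begin{proof}
Let $e_{b,i}(t)$ be the sum of squared moduli of the first $t$ Taylor coefficients of $z^{i-1}(1-\lambda_bz)^{-i}$. These coefficients are $\binom s{i-1}\lambda_b^{s-i+1}$, so $e_{b,i}(t)\le t^{2i-1}/(i-1)!^2\le C^r(t/r)^{2i-1}$. Parseval's identity also gives $e_{b,i}(t)\le(1-|\lambda_b|)^{1-2i}$. Thus
\begin{equation}\label{eq:energy}
e_{b,i}(t)\le C^r\max\{1-|\lambda_b|,r/t\}^{1-2i}.
\end{equation}
Take a profile for $v$. Put $\hat\delta_b:=\delta_\cI$ for $b\in\cI$, and $\hat\delta_b:=\delta_b$ for free $b$. By~\eqref{eq:P1}, $\hat\delta_b\le C\Lambda\max\{1-|\lambda_b|,r/T'\}$, and also $\hat\delta_b\le1$. Using $\Gamma_{T'}\preceq\Sigma_{T'}$ and~\eqref{eq:rep} at horizon $T'$,
\[
v^\T\Gamma_{T'}v\le\gamma r^2\sum_{b,i}a_{b,i}^2\max_{j\le i}e_{b,j}(T')\le C^r\gamma\Lambda^{2r-1}\sum_{b,i}a_{b,i}^2\hat\delta_b^{1-2i}.
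\]
The last sum is at most $C^rq/N$ by~\eqref{eq:P1} and~\eqref{eq:P2}.
\end{proof}

\subsection{The noise term}

\begin{lemma}\label{lem:split}
Let $\xi\in\R^N$ be a $1$-sub-Gaussian martingale difference sequence. Let $Y,R\in\R^{N\times d}$ be centered Gaussian matrices, where $Y$ has predictable rows. Let $\kappa\ge2$ and $t\ge d$. Suppose that for all $\theta\in[-1,1]^d$,
\[
\Cov(Y\theta)\preceq\cC,\qquad\Cov(R\theta)\preceq\cR,\qquad\text{where }\tr\cC\le\kappa t\text{ and }\psi(\cR)\le t .
\]
Then, with probability at least $1-2e^{-t}$, every $y\in(Y+R)[-1,1]^d$ satisfies
\[
\ip y\xi^2\le Ct\,(\norm y^2+t)\log\kappa .
\]
\end{lemma}

\begin{proof}
Let $P$ project onto the span of the eigenvectors of $\cC$ with eigenvalue above $\kappa$ and those of $\cR$ with eigenvalue above $1$. Its rank is at most $2t$. Put $P^\perp:=I-P$, $\cW:=P+P\cC P$ and $H:=(P^\perp\cR P^\perp)^{1/4}$. Then $\norm H\le1$ and $\tr H^2\le t$. For $y=(Y+R)\theta$ we have, almost surely, $y=\Phi\vartheta$, where
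\[
\Phi:=[\,Y,\ \cW^{1/2},\ H\,],\qquad\vartheta:=\big(\theta,\ (\cW^+)^{1/2}(y-Y\theta),\ H^+R\theta\big).
\]
Each of the Gaussian vectors $(\cW^+)^{1/2}Y\theta$, $H^+R\theta$ and $\kappa^{-1/2}P^\perp Y\theta$ has a covariance of norm at most $1$ and trace at most $2t$. Such a vector $g$ satisfies $\E e^{\norm g^2/4}\le e^t$. Take a union bound over the $2^d$ vertices of the cube and use convexity. With probability at least $1-e^{-t}$, all three squared norms are at most $Ct$ on the whole cube.

On this event $\norm\vartheta^2\le C(\norm y^2+t)$. Averaging over the vertices gives $\norm{(I+\cW)^{-1/2}Y}_F^2\le C\kappa t$. Moreover,
\[
\log\det(I+\Phi\Phi^\T)\le\log\det(I+\cW)+\log\det\big(I+Y^\T(I+\cW)^{-1}Y\big)+\tr H^2 .
\]
Both $\cW$ and $Y^\T(I+\cW)^{-1}Y$ have rank at most $2t$ and trace at most $C\kappa t$. So the right side is at most $Ct\log\kappa$. Now apply (F3).
\end{proof}

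\begin{lemma}\label{lem:noise}
Let $p=\sigma_\xi=1$, and let $\xi\in\R^N$ list the noise in the order of the rows of $X$. Then
\[
\Xi:=\sup\{\ip{Xv}\xi:v\in\cK,\ \norm{Xv}^2\le q\}\qquad\text{satisfies}\qquad\E\,\Xi^4\le C(r+\log\gamma)^2q^4 .
\]
\end{lemma}

\begin{proof}
Fix a profile, and let $\ell:=\lceil C'(r+\log\gamma)\rceil$ for a large universal $C'$. We split each $G_{b,i}$ as $G^Y_{b,i}+G^R_{b,i}$, with $G^Y_{b,i}$ lower triangular. For a free block take $G^R_{b,i}=0$. Then $\norm{G^Y_{b,i}}_F^2\le C^rT\delta_b^{1-2i}$ by~\eqref{eq:energy}.

\paragraph{Splitting a cluster.}
Let $b\in\cI$, and drop the subscript from $\delta_\cI$ and $\mu_\cI$. Put $V:=\delta(I-\mu Z)^{-1}$, which is $\delta\sL$ conjugated by the unitary matrix $\diag(\mu^t)$. With $\beta:=(\lambda_b-\mu)/\delta$, we have the finite expansion
\[
\delta^iG_{b,i}=Z^{i-1}V^i(I-\beta ZV)^{-i}=\sum_{l\ge i}V^lD_l,\qquad D_l:=\binom{l-1}{i-1}\beta^{l-i}Z^{l-1}.
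\]
Here $\norm{D_l}\le10^l$. Cut $[1,T]$ into windows of length $k:=\lceil\ell/\delta\rceil$, the last possibly shorter. Let $\bar V_l$ be the block diagonal part of $V^l$ for these windows, and define
\[
\delta^iG^Y_{b,i}:=\sum_{i\le l\le\ell}\bar V_lD_l .
\]
For $t\ge s$, the $(t,s)$ entry of $V^l$ is $\delta^l\mu^{t-s}\binom{t-s+l-1}{l-1}$. This has two consequences for $l\le\ell$.

First, $\bar V_l$ has at most $Tk$ nonzero entries, each of modulus at most $\delta e^{\delta(k+\ell)}\le\delta e^{3\ell}$. Hence $\norm{\delta^iG^Y_{b,i}}_F^2\le C^\ell T\delta$.

Second, let $U$ be the space of sequences that vanish on the first window and, on each later window, equal $\mu^t$ times a polynomial of degree less than $\ell$. Then $U$ contains the range of $V^l-\bar V_l$, and $\dim U\le\ell T/k\le T\delta$. For $u\perp U$, Cauchy--Schwarz gives
\begin{equation}\label{eq:tail}
\norm{(\delta^iG^R_{b,i})^*u}^2\le\sum_{l>\ell}200^l\norm{(V^l)^*u}^2\le2^{-\ell}\sum_{l\ge2}400^l\norm{(V^l)^*u}^2 .
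\end{equation}

\paragraph{Covariances.}
For $\theta=(\theta',\theta'')\in[-1,1]^{2n}$, substitute $\nu_{b,i}=a_{b,i}(\theta'_{b,i}+\sqrt{-1}\,\theta''_{b,i})$ in~\eqref{eq:rep}. Replace $G$ by $G^Y$ or by $G^R$, take real parts, and stack the $m$ trajectories. This defines $Y\theta$ and $R\theta$. If the profile covers $v$, then $Xv\in(Y+R)[-1,1]^{2n}$. The rows of $Y$ are predictable, since $\epsilon_t=S^{-1}(x_t-Ax_{t-1})$.

Before taking real parts, the covariance of the $Y$ part of one trajectory is at most
\[
\cC_0:=2\gamma r\sum_{b}\sum_{j\le i}a_{b,i}^2\,G^Y_{b,j}(G^Y_{b,j})^* .
\]
By~\eqref{eq:P1}, \eqref{eq:P2} and the Frobenius bounds above, $\tr\cC_0\le C^\ell q/m$.

The same formula with $G^R$ gives a bound $\cR_0=\sum_\cI\cR_\cI$. Fix a cluster and an integer $K\ge160T\delta$. Let $u$ be a unit vector orthogonal to $U$ and to $\mu^t$ times every polynomial of degree less than $K$. By~\eqref{eq:P2}, \eqref{eq:tail}, Lemma~\ref{lem:jackson}(a) and the choice of $\ell$,
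\[
u^*\cR_\cI u\le\gamma C^r2^{-\ell}\sum_{l\ge2}(80T\delta/K)^{2l}\le C(T\delta/K)^4 .
\]
These $u$ span a subspace of codimension at most $\dim U+K$, so the display bounds $\lambda_{\dim U+K+1}(\cR_\cI)$. Summing square roots over $K$, with $T\delta\ge1$, gives $\psi(\cR_\cI)\le CT\delta_\cI$. By (F1) and~\eqref{eq:P1}, $\psi(\cR_0)\le Cq/m$.

\paragraph{Conclusion.}
Lemma~\ref{lem:split} now applies with $\cC=I_m\otimes(\cC_0+\overline{\cC_0})$, $\cR=I_m\otimes(\cR_0+\overline{\cR_0})$, $\kappa=C^\ell$ and any $t\ge Cq$. A union bound over profiles gives $\Pr\{\Xi^2>C\ell t^2\}\le2e^{Cq-t}$ for these $t$. Integrating the tail proves the claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:insample}}

Both errors are sums over the rows of $\hat W-W_\star$, so we may take $p=\sigma_\xi=1$. Let $c_0:=24\cdot128$. If $N<c_0n$, the in-sample error is at most $\norm\xi^2$, whose mean is at most $c_0n$. So assume $N\ge c_0n$, and define
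\[
\e_\star:=\min\big\{1,\ \inf\{\norm{Xv}^2/q:\ed(v)\ge q\}\big\}.
\]
Since $q/16\ge8$, Lemma~\ref{lem:gauss} gives $\Pr\{\e_\star<\e\}\le(e^{64}\e)^8$. Hence $\E\e_\star^{-4}\le C$. By continuity, $\norm{Xv}^2\le\e_\star q$ implies $v\in\cK$.

The matrix $X$ has a density, so it has full column rank almost surely. Let $\Delta:=(X^\T X)^{-1}X^\T\xi$ be the OLS error. If $\Delta\neq0$, then $v:=\sqrt{\e_\star q}\,\Delta/\norm{X\Delta}$ lies in $\cK$, and $\ip{Xv}\xi=\sqrt{\e_\star q}\,\norm{X\Delta}$. Therefore
\[
\norm{X\Delta}^2\le\frac{\Xi^2}{\e_\star q},\qquad\Delta^\T\Gamma_{T'}\Delta\le\frac{\norm{X\Delta}^2}{\e_\star q}\,\sup_{v\in\cK}v^\T\Gamma_{T'}v .
\]
Cauchy--Schwarz and Lemmas~\ref{lem:size} and~\ref{lem:noise} give both theorems for general noise. For exogenous noise, $\E[\xi\xi^\T\mid X]\preceq I$, so $\E[\norm{X\Delta}^2\mid X]\le n$. Using this in the second inequality removes the logarithm. \qed

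\section{Analysis for lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use~\cite[Lemma 6.1]{TFS}, whose proof takes independent Gaussian label noise. It shows that, for any system in the class for which $X$ has full column rank almost surely,
\begin{equation}\label{eq:bayes}
\mathsf R^{\rm ex}\ge\sigma_\xi^2\,p\,\E\tr\big(\Gamma_{T'}(X^\T X)^{-1}\big).
\end{equation}
The rank condition holds because $X$ has a density and $N\ge n$.

Let $\Lambda_r$ be a large constant depending on $r$. If $\Lambda\le\Lambda_r$, then $\gamma$ is also bounded in terms of $r$. In this case $A=0$, $B=I$ suffices, since Jensen's inequality bounds the expected trace below by $n/N$. So assume $\Lambda>\Lambda_r$. Then $\Lambda=T'/k_\star$, where $k_\star:=\min\{T,N/n\}\ge1$, and $T'\ge8r$.

\paragraph{The instance.}
Let $h:=\lceil\log(e\gamma)\rceil$ and $s:=4h$. Identify $\R^s$ with the homogeneous polynomials of degree $s-1$ in $z_1,z_2$, with orthonormal basis $e_j=\binom{s-1}j^{1/2}z_1^jz_2^{s-1-j}$, $0\le j<s$. Rotations of the plane act as $e^{\vartheta H}$, where $H=z_1\partial_2-z_2\partial_1$. This matrix is skew-symmetric and tridiagonal, with entries $\pm\sqrt{j(s-j)}$. A quarter turn maps $e_j$ to $\pm e_{s-1-j}$. (This is the perfect state transfer chain of~\cite{CDEL}.) Put
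\[
\tau:=\lfloor T'/8\rfloor,\qquad O:=e^{\pi H/(2\tau)},\qquad B_0:=\diag\big(\min\{\sqrt\gamma,2^{\max\{j-h,0\}}\}\big)_{0\le j<s}.
\]
Let $Z_r$ be the $r\times r$ delay. Take $\lfloor n/(rs)\rfloor\ge1$ independent copies of the system
\[
\big((I+Z_r)\otimes O,\ I_r\otimes B_0\big),
\]
and fill the remaining coordinates with white noise. Since $O$ is orthogonal, the Jordan basis can be chosen unitary. So the system lies in $\cP(r,\gamma)$.

Each copy has $r$ levels of $s$ coordinates. Let $\mathcal V$ be spanned by the coordinates $j<h$ at level $r$ of all copies. Its dimension $n'$ is at least $n/(8r)$.

\paragraph{Test covariance on $\mathcal V$.}
The last half of the diagonal of $B_0$ equals $\sqrt\gamma$, so $B_0^2+O^\tau B_0^2O^{-\tau}\succeq\gamma I$. Also $\Gamma_{T'}\succeq\frac12\Sigma_{3\tau}$. Pairing $t$ with $t+\tau$, the level-$r$ block of $\Gamma_{T'}$ dominates
\[
\frac12\sum_{t=\tau}^{3\tau-1}\binom t{r-1}^2O^tB_0^2O^{-t}\succeq\frac\tau2\binom\tau{r-1}^2\gamma I=:\alpha I,\qquad\alpha\ge\gamma(T')^{2r-1}/C_r .
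\]

\paragraph{Training data on $\mathcal V$.}
Let $K:=\lfloor n'/(2m)\rfloor$ and $\eta:=\max\{K,1\}/(4T)$. Then $1/(128rk_\star)\le\eta\le1/4$. Multiply level $i$ of each copy by $(\eta/8)^{i-1}B_0^{-1}$. The noise matrix now has norm at most one, and the dynamics matrix is $(I+\frac\eta8Z_r)\otimes B_0^{-1}OB_0$.

Adjacent diagonal entries of $B_0$ differ by a factor of at most two, so $\norm{B_0^{-1}HB_0}\le2s$. We have $s\le8+4c_r\Lambda$. For small $c_r$ and large $\Lambda_r$, it follows that
\[
\norm{B_0^{-1}OB_0-I}\le e^{\pi s/\tau}-1\le\eta/8 .
\]
Lemma~\ref{lem:jackson}(b) therefore applies to the rescaled system. Let $\Pi:=I_m\otimes\Pi_K$. Since $B_0$ is the identity on the coordinates $j<h$, the submatrix $X_{\mathcal V}$ satisfies
\[
\E\norm{\Pi X_{\mathcal V}}_F^2\le n'(8/\eta)^{2r-2}\cdot128N/\eta\le C_rn'Nk_\star^{2r-1}.
\]

\paragraph{Cancelling the polynomials.}
The subspace $\{v\in\mathcal V:Xv=\Pi Xv\}$ has dimension $d\ge n'-mK\ge n'/2$. Let the columns of $Q$ be an orthonormal basis of it. Since $(X^\T X)^{-1}\succeq Q(Q^\T X^\T XQ)^{-1}Q^\T$,
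\[
\tr\big(\Gamma_{T'}(X^\T X)^{-1}\big)\ge\alpha\tr\big((Q^\T X^\T XQ)^{-1}\big)\ge\frac{\alpha d^2}{\norm{XQ}_F^2}\ge\frac{\alpha(n')^2}{4\norm{\Pi X_{\mathcal V}}_F^2}.
\]
Jensen's inequality and~\eqref{eq:bayes} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}

We fix a large integer $k\ge10^5$, then a large integer $M$, then an integer $d$ and a small $\e>0$. Last, we let $K\to\infty$ through multiples of $M$. Put $T:=kK$ and $\eta:=K/(4T)=1/(4k)$. The constants $c,C$ depend on none of these parameters. For a bounded function $F=\sum_jF_j\zeta^j$ with real coefficients and a two-sided white noise $w$, write $(Fw)_t:=\sum_jF_jw_{t-j}$.

The system has three independent parts. The first two consist of independent planar systems with $B=I_2$.
\begin{itemize}
\item[(I)] $100K$ copies of $a_t=(1-1/T)a_{t-1}+w^a_t$, \ $b_t=b_{t-1}+(\eta/4)a_{t-1}+w^b_t$.
\item[(II)] For each $1\le l\le M$, $100K/M$ copies of the system whose matrix is $1-\omega_0$ times the rotation by $l\omega_0$, where $\omega_0:=\eta/(4M)$.
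\item[(III)] Coordinates $z_{j,t}=\lambda_jz_{j,t-1}+w_t+\e w^j_t$ for $j\le d$, with $\lambda_j:=1/(j+1)$. They share the input $w$.
\end{itemize}
Put $\kappa:=\eta T/4=K/16$. The coordinates $(\kappa a,\kappa a+b)$ diagonalize (I), with noise condition number at most $9\kappa^2$. The condition numbers of (II) and (III) are $1$ and at most $1+d/\e^2$. Independent parts can be scaled separately. So for large $K$ the system lies in $\cP(1,\gamma)$ with $\gamma:=K^2$, and $n=400K+d\le401K$.

Let $X_0$ hold the $400K$ columns from (I) and (II). Let $X^{(j)}$ hold the two columns of the $j$th planar system. Let $P$ project onto the orthogonal complement of the columns of $X_0$, and let $P_j$ be the same projection with $X^{(j)}$ omitted.

\paragraph{Step 1: most planar systems are close to the span of the others.}
Put $D_j:=\norm{P_jX^{(j)}}_F^2$. Each planar system has $\norm{A-I}\le\eta/2$, so Lemma~\ref{lem:jackson}(b) gives $\E\norm{\Pi_KX_0}_F^2\le CKkT$.

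Let $Q$ project onto $\{v:X_0v=\Pi_KX_0v\}$. Since $\tr(I-Q)\le K$, all but at most $2K$ of its $2\times2$ diagonal blocks satisfy $Q_{jj}\succeq I/2$. Let $Q^{(j)}$ be the $j$th pair of columns of $Q$. For those blocks, the identity $P_jX_0Q^{(j)}=P_jX^{(j)}Q_{jj}$ gives $D_j\le4\norm{X_0Q^{(j)}}_F^2$. The sum of these $D_j$ is thus at most $4\norm{\Pi_KX_0}_F^2$.

So for a universal $C_1$, the expected number of $j$ with $D_j>C_1kT$ is at most $3K$. Copies of the same system are exchangeable. Hence
\begin{equation}\label{eq:dist}
\Pr\{D_j>C_1kT\}\le0.06
\end{equation}
for every system in (I), and for the systems in (II) for at least half of the values of $l$.

\paragraph{Step 2: a limiting weight.}
For $|\zeta|=1$, put $g_T(\zeta):=T^{-1}\norm{P(\zeta^t)_{t\le T}}^2\in[0,1]$. Pass to a subsequence along which $\E g_T$ has a weak-$*$ limit $g$ in $L^\infty$. Then
\[
0\le g\le1,\qquad g(\bar\zeta)=g(\zeta),\qquad\int(1-g)\le400/k .
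\]
The function $g$ does not depend on part (III). Let $y,y'$ be centered, jointly stationary Gaussian sequences that are independent of $P$. Suppose they have bounded spectral densities and cross-spectral density $\phi$. Then
\begin{equation}\label{eq:limit}
T^{-1}\ip y{Py'}\to\int g\phi\quad\text{in probability.}
\end{equation}
Indeed, given $P$, the left side has mean $\int g_T\phi$ and variance $O(1/T)$. Omitting two columns changes $g_T$ by at most $2/T$ in $L^1$. So the Efron--Stein inequality gives $\operatorname{Var}\int g_T\phi=O(K/T^2)$.

For the same reason, \eqref{eq:limit} holds with one or two columns omitted from $P$. It also applies to the coordinates in (II) and (III) when they are independent of the projection, because they differ from stationary sequences by vectors of bounded expected norm.

\paragraph{Step 3: $\int\log g\to-\infty$ as $M\to\infty$.}
Take a system in (II) that satisfies~\eqref{eq:dist}. Its total spectral density is
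\[
f_l(e^{i\omega})=\sum_\pm|1-(1-\omega_0)e^{i(\omega\pm l\omega_0)}|^{-2}.
\]
By~\eqref{eq:limit}, $D_j/T\to\int gf_l$, and hence $\int gf_l\le C_1k$. For $\omega\in[(l-1)\omega_0,l\omega_0]$ we have $f_l\ge1/(4\omega_0^2)$. So the average of $g$ on this arc is at most $Ck\omega_0\le C/M$. There are at least $M/2$ such arcs. Jensen's inequality and $g\le1$ give, for large $M$,
\[
\int\log g\le-(c/k)\log(M/C).
\]

\paragraph{Step 4: $\log g$ is integrable.}
Let $F$ be a real polynomial and $y:=Fw$. Apply Lemma~\ref{lem:gauss} to $[y,X_0]$ with $q=T/10$. If $v=(\alpha,\theta)$ and $\norm\theta=1$, then $C_v\succeq I/9$ as in Lemma~\ref{lem:profile}, so $\ed(v)\ge q$. Thus, with probability tending to one, the coefficient $\theta$ in $y=Py+X_0\theta$ satisfies $T\norm\theta^2\le C\norm{Py}^2$.

We have $\norm{(I-Z)(I-\lambda Z)^{-1}}\le2$ for $\lambda\in[0,1]$, and (II) is strictly stable. Hence the covariance of $(I-Z)^2X_0v$ has norm at most $C_{k,M}$ for every unit $v$. A standard net argument gives $\norm{(I-Z)^2X_0}\le C_{k,M}\sqrt T$ with probability tending to one.

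Together these bounds give $\norm{(I-Z)^2y}\le C_{k,M}\norm{Py}$. By~\eqref{eq:limit}, $\int|1-\zeta|^4|F|^2\le C_{k,M}\int g|F|^2$. By the Fej\'er--Riesz theorem, $|F|^2$ ranges over all nonnegative even trigonometric polynomials. So $g\ge|1-\zeta|^4/C_{k,M}$ almost everywhere.

\paragraph{Step 5: the noise.}
We use standard facts on Hardy spaces~\cite[Chapter II]{Gar}. By Step 4 there is an outer function $G$ with real Taylor coefficients, $|G|^2=g$ on the circle, and $\log G(0)=\frac12\int\log g$. Harnack's inequality for $-\log|G|\ge0$ gives $|G|\le G(0)^{1/3}$ on $|z|=1/2$. By Step 3, the first $k+1$ Taylor coefficients of $G$ therefore tend to zero as $M\to\infty$. Put
\[
u(\zeta):=\frac1{16}\sum_{j=1}^k\frac{\zeta^{-j}-\zeta^j}j .
\]
The classical bound $|\sum_{j\le k}\sin(j\omega)/j|\le2$ gives $|u|\le1/4$. Let $h$ be the part of $G\bar u$ with positive Fourier indices. The remaining part involves only the first $k+1$ coefficients of $G$. Fix $M$ so large that $\norm{h-G\bar u}_{L^\infty}\le1/k$. Then $|h|\le1/2$, and
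\[
\norm{G\bar h-u}_{L^2}\le1/k+\norm{(1-g)u}_{L^2}\le C/\sqrt k .
\]
Define $\xi:=\bar hw+\xi'$, where $\xi'$ is an independent stationary Gaussian sequence with spectral density $1-|h|^2$. Then $\xi$ is standard Gaussian white noise. Moreover $\xi_t$ involves $w_s$ only for $s>t$. By joint Gaussianity, $\xi_t$ is independent of $(x_1,\dots,x_t,\xi_1,\dots,\xi_{t-1})$. So the noise is admissible.

Let $[\,\cdot\,]_-$ keep the negative Fourier indices. Let $\cA$ be the arc of length $800/k$ centered at $1$. On $\cA$ we have $|[u]_-|\ge\frac1{16}\log k-C$, and $\int_\cA g\ge400/k$. For large $k$ it follows that
\begin{equation}\label{eq:riesz}
\int_\cA g\,\big|[G\bar h]_-\big|^2\ge\frac{c\log^2k}k .
\end{equation}

\paragraph{Step 6: the residual.}
Fix a column $b$ from (I). Let $R$ be the residual of $\xi$ after regression on all the other columns of $X$. We compute it by first projecting out the other columns of $X_0$, and then regressing on (III).

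Put $\phi_j(\zeta):=1/(1-\lambda_j\zeta)$. By~\eqref{eq:limit}, the normalized Gram matrix of the second regression tends to $\big((1+\e^2\mathbf 1_{j=l})\int g\phi_j\bar\phi_l\big)_{j,l}$. This matrix is positive definite, also at $\e=0$. The normalized inner products with $\xi$ tend to $\int g\bar h\bar\phi_j$. So the coefficients converge in probability to real constants $\theta_j$. Put $F:=\sum_j\theta_j\phi_j$.

As $\e\to0$, $F$ tends to the minimizer of $\norm{G\bar h-GF}_{L^2}$ over the span of $\phi_1,\dots,\phi_d$. The $\phi_j$ span a dense subspace of $H^2$, because the $\lambda_j$ accumulate inside the disc. Since $G$ is bounded and outer, so do the $G\phi_j$, by Beurling's theorem. For large $d$ and then small $\e$, the function $G(\bar h-F)$ is therefore as close as we wish to $[G\bar h]_-$ in $L^2$. By~\eqref{eq:riesz}, we can fix $d$ and $\e$ so that
\[
\Psi:=g\,(\bar h-F)\,\mathbf 1_\cA\qquad\text{satisfies}\qquad\int|\Psi|^2\ge\frac{c\log^2k}k .
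\]
The function $\Psi$ is bounded and has real coefficients. By~\eqref{eq:limit}, $T^{-1}\ip R{\Psi w}\to\int|\Psi|^2$. Also
\[
T^{-1}\norm{(I-Z)\Psi w}^2\to\int|1-\zeta|^2|\Psi|^2\le Ck^{-2}\int|\Psi|^2 .
\]
Since $\ip R{\Psi w}=\ip{\sL^\T R}{(I-Z)\Psi w}$, with probability tending to one,
\begin{equation}\label{eq:resid}
\norm{\sL^\T R}^2\ge cTk\log^2k .
\end{equation}

\paragraph{Step 7: the risk.}
The OLS error in coordinate $b$ is $\Delta_b=\ip bR/\operatorname{dist}(b)^2$, where $\operatorname{dist}(b)$ is the distance from $b$ to the span of the other columns. By~\eqref{eq:dist}, $\operatorname{dist}(b)^2\le C_1kT$ with probability at least $0.94$.

The input $w^b$ is independent of $\xi$ and of all the other columns. Given those, $\ip bR$ is Gaussian with variance $\norm{\sL^\T R}^2$. So its modulus is at least $\frac12\norm{\sL^\T R}$ with probability at least $0.6$. With~\eqref{eq:resid}, we get for large $K$ in the subsequence
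\[
\E\Delta_b^2\ge\frac{c\log^2k}{kT}.
\]

Put $\lambda:=1-1/T$ and $\tau:=\lfloor T/4\rfloor$. On a fresh trajectory, the response of $\Delta_aa+\Delta_bb$ to $w^a$ at lag $t$ is $\chi_t=\kappa\Delta_b+(\Delta_a-\kappa\Delta_b)\lambda^t$. From $\chi_{t+\tau}-\lambda^\tau\chi_t=(1-\lambda^\tau)\kappa\Delta_b$ we get $\chi_t^2+\chi_{t+\tau}^2\ge c\kappa^2\Delta_b^2$. Since $\Gamma_T\succeq\frac12\Sigma_{2\tau}$, each system in (I) contributes at least $cK^2T\Delta_b^2$ to the risk. The matrix $\Gamma_T$ is block diagonal over the independent systems, so these contributions add:
\[
\E L(\hat W;T)\ge cK\cdot K^2T\cdot\frac{\log^2k}{kT}=c\log^2k\cdot\frac{K^4}T\ge c'\log^2k\cdot\frac{\gamma n^2}T,
\]
with $c'$ universal. Finally, $T/n\ge k/401$ and $\gamma\le n^2$. Taking $k$ large in terms of $C_\star$ proves the theorem. \qed

\end{document}
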